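# On the Minimum Bandwidth of Contention-Based Grant-Free Access with a Fixed Number of Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ultra-reliable and low-latency communication (URLLC), the deadline leaves a packet only a few attempts, say $d$. Hong and Ye observed that grant-free packets that collide are retransmitted together, so these attempts are not independent. We ask how many resource blocks (RBs) per slot are needed for outage probability $\varepsilon$ when the protocol can be chosen freely. We assume Poisson arrivals of $G$ packets per slot, no preassigned resources, and no queueing at the transmitters. Each RB is decoded on its own, on a collision channel or under Rayleigh fading with a decoding threshold of at least 0 dB. A protocol may send any number of replicas and may learn, for every past RB, whether it was idle or garbled, or which packet it delivered. For a fixed deadline and channel, we determine the minimum number of RBs up to a constant factor, for all $\varepsilon\le1/4$ and $G\ge\varepsilon^{1/(d+1)}$. With $L=\ln(1/\varepsilon)$ and $G$ fixed, it is $\Theta(L(L/\ln L)^{1/d})$. For $G\ge L^2$ and the shortest deadline that allows $d$ attempts, we also find the exact leading constant as $\varepsilon\to0$. Both limits are attained by protocols that use only acknowledgments.

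**Index Terms.** URLLC, grant-free access, retransmission, multichannel ALOHA, converse bound.

## I. Introduction

A typical URLLC target is to deliver a packet within 1 ms with failure probability $10^{-5}$. To save the time of a scheduling handshake, grant-free (GF) access lets a user equipment (UE) transmit at once on RBs that it picks from a shared set. Collisions are repaired by retransmission. Feedback from the base station (BS) takes several transmission time intervals (TTIs), however, so only a few attempts fit before the deadline. The operator must therefore reserve far more RBs than the traffic fills.

Hong and Ye [1] studied this dimensioning problem for the Reactive protocol, which sends one replica per attempt. They showed that a retransmission meets more competition than a first transmission, because the packets of a collision come back at the same time. Ignoring this effect can underestimate the required number of RBs by more than half. Their work raises a more basic question. *How much of this cost belongs to the protocol, and how much is unavoidable?* A different protocol could vary the number of replicas, use designed access patterns, or let the BS broadcast what it saw and steer the failed packets apart.

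Earlier work evaluates or optimizes particular families of protocols. Ref. [2] analyzes Reactive, K-Repetition and Proactive. For multichannel ALOHA with deadlines, Birk and Keren [3] propose sending more copies in later rounds, and Baron and Birk [4] give each round its own group of channels. Refs. [5]–[7] study the number and placement of replicas. To our knowledge, no matching lower bound over all protocols was known.

Related trade-offs appear in theoretical computer science. Round lower bounds for parallel load balancing are proved in [8] for non-adaptive algorithms and in [9] for anonymous bins. For testing $k$ equalities between two parties in $r$ rounds, Sağlam and Tardos [10] prove a bound of $\Omega(k\log^{(r)}k)$ bits. Huang, Pettie, Zhang and Zhang [11] prove $\Omega(Ek^{1/r})$ bits for error probability $2^{-E}$. Our answer has a similar shape, and we borrow from [11] the idea of following a geometrically shrinking set of unresolved items. Those bounds do not treat a collision channel with public feedback, for which we need a different argument.

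### A. Our Work

Let $B^*$ be the least number of RBs per TTI with which some protocol achieves outage probability at most $\varepsilon$ in the model of Section II. Write $L=\ln(1/\varepsilon)$ and $\ell(x)=\ln(e+x)$, and let $\ell_j$ be the $j$-fold iterate of $\ell$. Define

$$
\nu=1+G+\frac{L}{\ell(L/G)},\qquad x_j=\frac{L^{d-j}}{\nu^{d-1-j}},\qquad \Phi=L\nu^{1/d}+\nu\sum_{j=1}^{d-1}\ell_j(x_j).\tag{1}
$$

Up to a constant, $\nu$ is the largest burst of arrivals that is too likely to be ignored. Our contributions are as follows.

1. For a fixed deadline and channel, $B^*=\Theta(\Phi)$ uniformly over $\varepsilon\le1/4$ and $G\ge\varepsilon^{1/(d+1)}$ (Theorem 1). The lower bound allows feedback of every RB outcome and does not depend on the signal-to-noise ratio (SNR). The upper bound needs only acknowledgments (ACKs).
2. For $G\ge L^2$ and the shortest deadline that allows $d$ attempts, $B^*\sim G\ln^{(d)}(1/\varepsilon)/\gamma$ as $\varepsilon\to0$ (Theorem 2). Here $\ln^{(d)}$ is the $d$-fold logarithm and $\gamma$ is an explicit channel constant. In this regime, feeding back all outcomes does not even improve the leading constant.
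3. For fixed $G$ and $\varepsilon\to0$, protocols that draw every transmission afresh from the same distribution need $\Omega(L^2/\ln L)$ RBs (Corollary 1). They are not order-optimal for any $d\ge2$.

Section II gives the model. Section III bounds the effect of joint retransmission for an arbitrary protocol. Sections IV and V derive the two theorems. Section VI discusses their consequences, and Section VII concludes.

## II. System Model and Assumptions

Each TTI has $B$ RBs. The packets that can first be sent in TTI $t$ form *generation* $t$. They may transmit in TTIs $t,\dots,t+T-1$, and are in outage if they are not decoded in this window. What happens in TTI $t$ can influence transmissions from TTI $t+\tau$ onward. The number of attempts is thus $d=\lceil T/\tau\rceil$. The 1 ms configuration of [1] has $\tau=4$, $T=5$ and $d=2$.

We make the following assumptions.

**A1.** The system starts empty, and the generation sizes are independent Poisson variables with mean $G$. Each packet has its own retransmission process, so there is no queueing at a UE.

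**A2.** RBs are decoded separately, with independent channel randomness. At most one replica is decoded on an RB. If $k\ge1$ replicas share it, a given one is decoded with probability $s\eta^{k-1}$, where $0<s\le1$ and $0\le\eta\le1/2$. We set $0^0=1$. The *outcome* of an RB is *idle* if $k=0$, *garbled* if $k\ge1$ and nothing is decoded, and otherwise the decoded packet.

**A3.** Each packet has an independent private *seed*, uniform on $[0,1]$. The seed stands for its payload, its random choices and any randomly drawn identifier. A decoded replica reveals the seed and the generation of its packet.

**A4.** In TTI $t$, a packet sends one replica on each RB of some set. This set is an arbitrary measurable function of $t$, the packet's seed and generation, common randomness, and the outcomes of all RBs up to TTI $t-\tau$.

The Rayleigh channel of [1], with mean SNR $\rho$ and signal-to-interference-plus-noise threshold $\mu\ge1$, satisfies A2 with $s=e^{-\mu/\rho}$ and $\eta=1/(1+\mu)$. The collision channel has $s=1$ and $\eta=0$. Under A2, the probability $1-ks\eta^{k-1}$ of a garbled outcome is nondecreasing in $k\ge1$.

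The outage probability $P_o$ is the supremum, over generations, of the probability that a packet is in outage. Throughout, $\varepsilon\le1/4$, so $L>1$. The symbols $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $d$.

## III. Effect of Joint Retransmission

This section shows that no protocol can reliably separate a group of packets that fail together. Whatever the BS has seen, it cannot rule out further packets hidden in the same collisions.

Fix a protocol and a generation $t$. Its window contains $M=TB$ RBs. Divide the window into $d$ *phases*: the first has $T-(d-1)\tau$ TTIs and the others have $\tau$ each. No transmission depends on an outcome of its own phase.

Let $\Pr_n$ be the law of the system when generation $t$ has exactly $n$ packets. A packet *survives* $i$ phases if it is not decoded in phases $1,\dots,i$. Let $Z_i$ be the number of such packets in the generation, and let $f_i(n)$ be the probability that a given packet is one of them. Thus $Z_0=n$ and $f_0=1$. With $Y\sim\mathrm{Poisson}(G)$, the outage probability of the generation is $E[f_d(Y+1)]$.

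### A. Hidden Packets

**Lemma 1.** *Let $0\le i<d$, $1\le m\le n$, $g\ge1$ and $0<p\le\Pr_n\{Z_i\ge m\}$. Put*

$$
\theta=\frac{m}{en}\left(\frac{p}{2\cdot5^{M}}\right)^{1/m}.
$$

*In a generation of $n+g$ packets, $g$ given packets all survive $i+1$ phases with probability at least $(p/2)\,\theta^{2g}$.*

*Proof.* Let $\omega$ consist of the common randomness, the sizes and seeds of all other generations, and all outcomes before TTI $t$. It is independent of generation $t$. We give the packets labels, which are used only in the proof.

Call the RBs of phases $1,\dots,i$ *early*, and those of phase $i+1$ *late*. The *record* $h$ consists of $\omega$, the outcomes of the early RBs, and the types (idle, garbled or decoded) of the late RBs. It determines the set $S(\xi,h)$ of early and late RBs that a packet of generation $t$ with seed $\xi$ would use. Give RB $j$ the weight

$$
w_j=\begin{cases}0&\text{if it is idle,}\\ 1&\text{if it is garbled,}\\ \eta&\text{if it is early and decoded,}\\ 2^{-1/2}&\text{if it is late and decoded,}\end{cases}
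$$

and define

$$
\psi(\xi,h)=\prod_{j\in S(\xi,h)}w_j,\qquad Q(h)=\int_0^1\psi(\xi,h)\,d\xi .
$$

The quantity $Q(h)$ measures how easily one more packet could hide behind the record.

*Step 1: many survivors make $Q$ large.* This is a counting argument in the spirit of Occam's razor [12]. Work under $\Pr_n$ and fix a set $F$ of $m$ packets of the generation. Condition on $\omega$ and on the seeds outside $F$.

Consider lists $o$ that give the type of each late RB and, for each early RB, one of: idle, garbled, or the label of a packet outside $F$. These lists partition the event that all of $F$ survives $i$ phases. A list determines $h$ without reference to the seeds of $F$. Its entries for earlier phases also determine which packets outside $F$ use RB $j$. Let $k_j$ be their number, and let $r_j$ be the number of packets of $F$ that use RB $j$.

Given all seeds, the probability of $o$ is a product over RBs. The factor of RB $j$ is at most $a_jw_j^{r_j}$, where:

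- $a_j=1$ if the entry is idle or garbled.
- $a_j=s\eta^{k_j-1}$ if the RB is early and the entry is a packet that uses it. For any other label, $a_j=0$.
- $a_j=3$ if the RB is late and decoded. This holds because $k2^{1-k}\le3\cdot2^{-k/2}$ for all $k\ge1$.

The numbers $a_j$ do not depend on the seeds of $F$, and $\prod_jw_j^{r_j}=\prod_{v\in F}\psi(\xi_v,h)$. Integrating over these $m$ independent seeds gives

$$
\Pr\{o\}\le Q(h)^m\prod_ja_j .
$$

Whatever the earlier entries are, the sum of $a_j$ over the possible entries of RB $j$ is at most 3 for an early RB and is 5 for a late RB. Summing from the last RB backward gives $\sum_o\prod_ja_j\le5^M$. Hence

$$
{\Pr}_n\{\text{all of }F\text{ survives }i\text{ phases},\ Q(h)<\theta\}\le5^M\theta^m .
$$

There are at most $(en/m)^m$ choices of $F$. By the definition of $\theta$, we get $\Pr_n\{Z_i\ge m,\ Q(h)<\theta\}\le p/2$. Therefore

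$$
{\Pr}_n\{Q(h)\ge\theta\}\ge p/2.\tag{2}
$$

*Step 2: added packets can hide.* Add $g$ packets to the generation. Fix $\omega$, all seeds, and a sequence of early outcomes of the original system. Along this sequence, every original packet of every generation acts the same way in both systems. Let RB $j$ now carry $k_j$ original replicas and $g_j$ added ones.

On an early RB, the probability of the prescribed outcome in the enlarged system is at least $w_j^{g_j}\ge w_j^{2g_j}$ times its probability in the original system. For idle and decoded outcomes, the factor $w_j^{g_j}$ is exact. For a garbled outcome, the claim follows from the monotonicity noted in Section II.

On a late RB, we claim that

$$
\Pr\{\text{no added replica is decoded}\}\ge E\big[w_j^{2g_j}\big],\tag{3}
$$

where the expectation is over the type of the RB in the original system. This is clear if $g_j=0$ or $k_j=0$. Otherwise put $\sigma=k_js\eta^{k_j-1}$. The right side is $1-\sigma(1-2^{-g_j})\le1-\sigma/2$. An added replica is decoded with probability $g_js\eta^{k_j+g_j-1}\le s\eta^{k_j}\le\sigma/2$. This proves (3).

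Multiply over the RBs, sum over the early outcomes, and integrate over the seeds and $\omega$. The added packets all survive $i+1$ phases with probability at least

$$
E_n\Big[\Big(\int_0^1\psi(\xi,h)^2\,d\xi\Big)^{g}\Big]\ge E_n\big[Q(h)^{2g}\big]\ge\frac p2\,\theta^{2g},
$$

by Jensen's inequality and (2). ∎

### B. Survival over Several Phases

**Lemma 2.** *Let $0<\delta\le1/2$, $n\ge d/\delta$ and $0\le j<i\le d$. Suppose that $f_j(n')\ge\varphi>0$ for all integers $n'\in[(1-\delta)n,n]$. Then*

$$
\ln\frac1{f_i(n)}\le C(d,\delta)\,\frac{M+n}{(n\varphi)^{1/(i-j)}} .
$$

*Proof.* Put $r=i-j$ and

$$
z=\max\Big\{1,\Big\lfloor\big(\delta n\varphi/(2d)\big)^{1/r}\Big\rfloor\Big\}\ \ge\ \frac{\delta}{4d}(n\varphi)^{1/r}.
$$

Let $n'=n-(z^{r-1}+\dots+z+1)$. The sum in brackets is at most $dz^r\le\delta n$, so $n'\in[(1-\delta)n,n]$.

Under $\Pr_{n'}$ we have $Z_j\le n'$ and $E[Z_j]\ge n'\varphi$. Thus $Z_j\ge n'\varphi/2$ with probability at least $\varphi/2$. Since $\lceil n'\varphi/2\rceil\ge z^r$, it follows that $\Pr_{n'}\{Z_j\ge z^r\}\ge\varphi/2$.

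Apply Lemma 1 successively with $(m,g)=(z^r,z^{r-1}),\dots,(z,1)$. The generation grows from $n'$ to $n$ packets. Each application turns a probability bound $e^{-\kappa}$ into $e^{-\kappa'}$, where

$$
\kappa'\le\kappa+\ln2+2g\ln\frac{en}{m}+\frac2z(\kappa+\ln2+M\ln5)\le3\kappa+\frac{5(M+n)}z .
$$

Here we used $\ln(en/m)\le n/m$ and $1\le z\le n$. The last application bounds $f_i(n)$, so

$$
\ln\frac1{f_i(n)}\le3^d\Big(\ln\frac2\varphi+\frac{5(M+n)}{z}\Big).
$$

Finally, $\ln(2/\varphi)\le(d+1)\varphi^{-1/r}\le(d+1)\,n/(n\varphi)^{1/r}$. ∎

We use Lemma 2 in the following form. For $0<\delta\le1/(2d)$ and $n\ge2d/\delta$, define

$$
y_i=\max\{1/f_i(n'):(1-\delta)^{d-i}n\le n'\le n\}.\tag{4}
$$

Then $y_0=1$ and $y_d=1/f_d(n)$, and every $n'$ in (4) is at least $n/2$. Put $v=C_1(M+n)/n$, where $C_1=C_1(d,\delta)\ge d+3$ is large enough. Lemma 2, applied to one phase and to all remaining phases, gives

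$$
\ln y_{i+1}\le v\,y_i\qquad(0\le i<d),\tag{5}
$$

$$
\ln y_d\le v\,n\,(y_j/n)^{1/(d-j)}\qquad(0\le j<d).\tag{6}
$$

## IV. Minimum Number of Resource Blocks

This section shows that $B^*$ has the order of $\Phi$. We need two estimates for the burst size, which are proved in Appendix A:

$$
\Pr\{Y+1>(2d+7)\nu\}\le\varepsilon^{d+1},\tag{7}
$$

$$
\Pr\{\nu/20\le Y+1\le2\nu\}\ge\sqrt\varepsilon\qquad\text{if }\nu\ge100.\tag{8}
$$

### A. Pooled Repetition

Our protocol combines the replication of [3] with the channel groups of [4]. The RBs of each TTI are divided into at most $d$ *pools*. Pool $i$ consists of $K_i$ *segments* of $q_i$ RBs each. A packet that has not been acknowledged makes attempt $i$ exactly $(i-1)\tau$ TTIs after its first attempt. It then sends one replica on a uniformly random RB of each segment of pool $i$. In any TTI, a pool is used by only one generation.

Because failed packets return together, we must control the probability that a whole group fails. Appendix B proves the following bound.

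**Lemma 3.** *Suppose that at most $n$ packets each choose one of $q$ RBs independently and uniformly. Let $0<\beta\le1$ satisfy $\beta\ge1-s\big(1-(1-\eta)/q\big)^n$. Then $m$ given packets all fail with probability at most $\big(\beta+m/(q\beta)\big)^m$.*

For real $n,u\ge1$, an *$(n,u)$-pool* has $q=\lceil8n/s\rceil$ and $K=\lceil4(d+3)u/s\rceil$. It occupies at most $Cnu/s^2$ RBs. If at most $n$ packets use it, Lemma 3 applies with $\beta=1-s/2$, and $m/(q\beta)\le s/4$. So $m$ given packets all fail with probability at most

$$
(1-s/4)^{Km}\le e^{-(d+3)um}.\tag{9}
$$

**Lemma 4.** *Let $1\le a\le d$, $W\ge L$ and $1\le u_a\le W$, and define*

$$
u_{i+1}=u_i\min\{e^{u_i},\,W/L\}.\tag{10}
$$

*Suppose that $u_d\ge L$. Then pools $a,\dots,d$ can be chosen with at most $CW/s^2$ RBs in total, such that the following holds. If at most $W/u_a$ packets of a generation make attempt $a$, each is in outage with probability at most $d\,\varepsilon^{d+1}$.*

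*Proof.* Let $n_i=W/u_i$, and let $i^*\ge a$ be the first index with $u_{i^*}\ge L$. For $a\le i<i^*$,

$$
n_{i+1}=n_i\max\{e^{-u_i},L/W\}\ge L/u_i>1 .
$$

Use an $(n_i,u_i)$-pool for each $a\le i\le i^*$, and make no later attempts.

Suppose that at most $n_i$ packets make attempt $i<i^*$, and put $m=\lfloor n_{i+1}\rfloor+1$. By (9), more than $n_{i+1}$ of them fail with probability at most

$$
(en_i/m)^me^{-(d+3)u_im}\le e^{-(d+1)u_im}\le\varepsilon^{d+1},
$$

since $en_i/m\le e^{2u_i}$ and $u_im\ge L$. If at most $n_{i^*}$ packets make attempt $i^*$, a given one fails with probability at most $\varepsilon^{d+3}$. A union bound completes the proof. ∎

The two terms in (10) have a simple meaning. The first describes the average fraction of packets that fail. The second says that a fraction of order $L/W$ can fail together with a probability that is still too large to ignore.

### B. Upper Bound

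Take $a=1$, $W=(2d+7)\Phi$ and $u_1=\Phi/\nu\ge1$. The ratio $R=W/L$ satisfies $R\ge\nu^{1/d}$ and $R\ge\nu/L$. The sequence (10) is nondecreasing, so the indices $i\le d-1$ with $e^{u_i}<R$ form an initial segment $1,\dots,j$.

- If $j=0$, then $u_d=u_1R^{d-1}\ge L\nu^{1/d-1}\nu^{(d-1)/d}=L$.
- If $j\ge1$, then $u_1\ge\ell_j(x_j)$ and $u_{i+1}\ge e^{u_i}$ for $i\le j$. Hence $u_{j+1}\ge x_j$, and $u_d\ge x_j(\nu/L)^{d-1-j}=L$.

Lemma 4 therefore applies, with $W/u_1=(2d+7)\nu$. Together with (7), it gives $P_o\le(d+1)\varepsilon^{d+1}\le\varepsilon$ using at most $C\Phi/s^2$ RBs.

### C. Lower Bound

Suppose that some protocol has $P_o\le\varepsilon$, and that $G\ge\varepsilon^{1/(d+1)}$. We show that $\Phi\le CM$. At most $M$ packets of a generation are decoded in its window, so $G\le M/(1-\varepsilon)\le4M/3$. Let $\nu_0\ge100d^2$ be a large constant depending on $d$.

*Case 1: $\nu\le\nu_0$.* Here $\Phi\le CL$. Start from $\Pr_1\{Z_0\ge1\}=1$ and apply Lemma 1 $d$ times with $m=g=1$. This gives $f_d(d+1)\ge e^{-CM}$. Hence

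$$
\varepsilon\ge e^{-G}\frac{G^d}{d!}f_d(d+1)\ge c\,\varepsilon^{d/(d+1)}e^{-CM}.
$$

Since $M\ge1$, we obtain $L\le CM$.

*Case 2: $\nu>\nu_0$.* By (8), some integer $n\in[\nu/20,2\nu]$ has $f_d(n)\le\sqrt\varepsilon$. Define $y_i$ by (4) with $\delta=1/(2d)$, so that $\ln y_d\ge L/2$. Inequality (6) with $j=0$ gives

$$
M+n\ge cL\nu^{1/d}.\tag{11}
$$

Next we check that $n\le11M$. If $G\ge\nu/4$, then $n\le8G\le11M$. Otherwise (1) gives $L\ge\nu/2$. In that case (11) yields $M+n\ge4\nu\ge2n$ when $\nu_0$ is large enough, so $n\le M$. Thus (11) shows that the first term of $\Phi$ is at most $CM$.

Now let $1\le j\le d-1$, so that $d\ge2$, and put $V=4v$. From (6) and $n\le2\nu$,

$$
x_j\le V^dy_j .
$$

By (5) and $V\ge d+3$, for $1\le i\le j$,

$$
\ell(V^dy_i)\le2+dV+Vy_{i-1}\le(d+3)Vy_{i-1}\le V^dy_{i-1}.
$$

Applying this $j$ times and using $y_0=1$, we get $\ell_j(x_j)\le(d+3)V$. Therefore $\nu\ell_j(x_j)\le C(M+n)\le CM$, and every term of $\Phi$ is at most $CM$.

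We have proved the following theorem.

**Theorem 1.** *Assume A1–A4. There are constants $c,C>0$, depending only on $d$, such that for all $0<\varepsilon\le1/4$ and $G\ge\varepsilon^{1/(d+1)}$,*

$$
\frac{c}{T}\,\Phi\le B^*\le\frac{C}{s^2}\,\Phi .
$$

*The upper bound is attained by pooled repetition, which uses only ACKs.*

Some lower limit on $G$ is necessary, since one RB suffices on a noiseless channel when $G\le\varepsilon$. The lower bound involves neither $s$ nor $\eta$, so it is caused by contention and remains when the noise is removed.

## V. Exact Constant under Heavy Load

In this section $T=(d-1)\tau+1$, as in [1], and $G\ge L^2$. We fix $d,\tau,s,\eta$ and a number $0<\delta<1/4$, and constants may depend on all of them. We let $\varepsilon\to0$; all estimates are uniform in $G$. Define

$$
\Lambda=\ln^{(d)}(1/\varepsilon),\qquad\gamma=\max_{x>0}\Big[-x\ln\big(1-se^{-(1-\eta)x}\big)\Big].\tag{12}
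$$

The function in brackets tends to 0 at both ends, so the maximum is attained at some $x^*$. Put $\beta^*=1-se^{-(1-\eta)x^*}$. Also let $E_0=\Lambda$ and $E_{i+1}=e^{E_i}$, so that $E_{d-1}=L$ and $E_d=1/\varepsilon$.

### A. Upper Bound

Let $n_1=(1+\delta)G$. The Chernoff bound gives $\Pr\{Y+1>n_1\}\le e^{-cG}\le\varepsilon^2$. For pool 1, choose

$$
q_1=\lceil n_1/x^*\rceil,\qquad K_1=\big\lceil(1+3\delta)\Lambda/\ln(1/\beta^*)\big\rceil .
$$

This pool has $(1+o(1))(1+\delta)(1+3\delta)G\Lambda/\gamma$ RBs. Suppose that at most $n_1$ packets use it. For $m=o(G)$, Lemma 3 gives the bound $(\beta^*+o(1))^m$ in each segment. So $m$ given packets all fail attempt 1 with probability at most $e^{-(1+2\delta)\Lambda m}$.

If $d=1$, taking $m=1$ gives $P_o\le\varepsilon^2+\varepsilon^{1+2\delta}\le\varepsilon$.

If $d\ge2$, put $n_2=Ge^{-\Lambda}\ge G/L\ge L$ and $m=\lfloor n_2\rfloor+1=o(G)$. More than $n_2$ packets fail attempt 1 with probability at most

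$$
\big(e(1+\delta)e^{\Lambda}e^{-(1+2\delta)\Lambda}\big)^m\le e^{-\delta\Lambda L}\le\varepsilon^2 .
$$

Apply Lemma 4 with $a=2$, $W=G$ and $u_2=E_1$. Since $W/L\ge L$, we have $u_{i+1}\ge\min\{e^{u_i},L\}$, and hence $u_d\ge L$. The remaining pools use $O(G)=o(G\Lambda)$ RBs, and $P_o\le2\varepsilon^2+d\varepsilon^{d+1}\le\varepsilon$.

### B. Lower Bound

Suppose that a protocol has $P_o\le\varepsilon$ with $B\le(1-2\delta)^2G\Lambda/\gamma$. We derive a contradiction.

Phase 1 is now a single TTI. We bound $f_1$ by a correlation argument familiar from group testing [15]. Let the generation consist of a tagged packet and $Y'\sim\mathrm{Poisson}(G')$ others, where $G'=(1-2\delta)G$. Condition on $\omega$. The packets then choose independent, identically distributed sets of RBs. Let $S$ be the set of the tagged packet and put $\lambda_j=G'\Pr\{j\in S\}$. The number $k_j$ of other packets of the generation on RB $j$ is Poisson with mean $\lambda_j$.

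Other generations only add interference. So, given $S$, the tagged packet fails with probability at least

$$
E\prod_{j\in S}(1-s\eta^{k_j})\ge\prod_{j\in S}\big(1-se^{-(1-\eta)\lambda_j}\big).
$$

This is Harris's inequality [14]: nondecreasing functions of independent variables are positively correlated. The independent variables here are the Poisson numbers of packets that choose each of the $2^B$ sets. Averaging over $S$ with Jensen's inequality, we get the lower bound

$$
\exp\Big(\sum_{j:\lambda_j>0}\frac{\lambda_j}{G'}\ln\big(1-se^{-(1-\eta)\lambda_j}\big)\Big)\ge e^{-\gamma B/G'}\ge E_1^{-(1-2\delta)} .
$$

The function $f_1$ is nondecreasing, and $\Pr\{Y'+1>(1-\delta)G\}\le e^{-cG}$. It follows that

$$
f_1(n')\ge\tfrac12E_1^{-(1-2\delta)}\qquad\text{for all }n'\ge(1-\delta)G.\tag{13}
$$

By Chebyshev's inequality, some integer $n\in[(1-\delta/2)G,2G]$ has $f_d(n)\le2\varepsilon$. Define $y_i$ by (4), with $\delta/(2d)$ in place of $\delta$. All the sizes $n'$ in (4) are at least $(1-\delta)G$, so (13) gives $y_1\le2E_1^{1-2\delta}$. Moreover, $v=O(\Lambda)$.

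If $y_i\le2E_i^{1-2\delta}$ for some $1\le i<d$, then (5) gives

$$
\ln y_{i+1}\le2vE_i^{1-2\delta}\le(1-2\delta)E_i ,
$$

because $E_i^{2\delta}\ge e^{2\delta\Lambda}$ grows faster than $\Lambda$. By induction, $y_d\le2E_d^{1-2\delta}$. That is, $f_d(n)\ge\varepsilon^{1-2\delta}/2>2\varepsilon$ for small $\varepsilon$, a contradiction.

Since $\delta$ was arbitrary, the two bounds meet.

**Theorem 2.** *Assume A1–A4, fix $d,\tau,s,\eta$, and let $T=(d-1)\tau+1$. As $\varepsilon\to0$, uniformly over $G\ge L^2$,*

$$
B^*=(1+o(1))\,\frac{G\,\ln^{(d)}(1/\varepsilon)}{\gamma},
$$

*with $\gamma$ given by (12). Pooled repetition attains this limit using only ACKs.*

Without noise, $\gamma=(\ln2)^2/(1-\eta)$. This is $(1+1/\mu)(\ln2)^2$ under Rayleigh fading and $(\ln2)^2$ on the collision channel, a constant well known in group testing [16]. In this regime, the deadline-constrained capacity studied in [3], [4] is therefore asymptotic to $\gamma/\ln^{(d)}(1/\varepsilon)$ packets per RB, over all protocols.

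## VI. Discussions

### A. Effect of the Load

For fixed $G$, we have $\nu\sim L/\ln L$, and the sum in (1) contributes only $O(L)$. Hence

$$
B^*=\Theta\big(L\,(L/\ln L)^{1/d}\big).
$$

The 1 ms deadline gives $d=2$ and $\Phi=L\sqrt\nu+\nu\,\ell(L)$. As $\varepsilon\to0$, this covers the following regimes.

| Load | Order of $B^*$ for $d=2$ |
|---|---|
| $G$ fixed | $L^{3/2}/\sqrt{\ln L}$ |
| $L\le G\le(L/\ln L)^2$ | $L\sqrt G$ |
| $G\ge(L/\ln L)^2$ | $G\ln L$ |

In the first two regimes, the bandwidth is set by rare groups of packets that fail together. Only in the last is it set by the average number of failures.

### B. Comparison with Existing Protocols

Consider protocols that transmit at $T'\le T$ fixed packet ages, starting at age 0, and stop only after an ACK. Suppose that every transmission draws its set of RBs afresh from one fixed distribution. Reactive is of this kind, with $T'=d$. So are K-Repetition and Proactive when each repetition picks a new RB.

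**Corollary 1.** *Assume A1–A3, and suppose that such a protocol has $P_o\le\varepsilon$.*

*(a) If each transmission uses one uniformly random RB, then $B\ge(1-2s\eta)\big((1-e^{-G})/\varepsilon\big)^{1/T'}$.*

*(b) For any distribution, if $\varepsilon\le4^{-T}$ and $G\ge\varepsilon^{1/(2T)}$, then $B\ge cL\nu/T^2$ with an absolute constant $c$.*

*Proof.* (a) With probability $1-e^{-G}$, the tagged packet has a companion in its generation. At each transmission, the two pick the same RB with probability $1/B$. Both then fail with probability at least $1-2s\eta$. Thus $\varepsilon\ge(1-e^{-G})((1-2s\eta)/B)^{T'}$.

(b) Let $P_1$ be the outage probability when $T=1$ and the same distribution is used. At each transmission, the new arrivals of that TTI alone make the tagged packet fail with conditional probability at least $P_1$. So $P_1\le\varepsilon^{1/T}$. Apply Theorem 1 with a window of one TTI and target $\varepsilon^{1/T}$. For that target, the value of $\Phi$ is at least $L\nu/T^2$. ∎

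For fixed $G$, part (b) gives $B=\Omega(L^2/\ln L)$, the order that is optimal with no retransmission at all. To gain more than a constant factor from retransmission, a protocol must treat its attempts differently.

### C. A Numerical Example

The constants in Theorem 1 are not tuned, so at $\varepsilon=10^{-5}$ the pools should be sized by direct calculation. Take the first setting in Table I of [1]: $G=1/35$, $\mu=4$ dB, $\rho=52$ dB and $d=2$. Corollary 1(a) shows that Reactive needs at least 23 RBs, and [1] computes 32 when queueing is ignored.

Now use $q_1=q_2=2$, $K_1=5$ and $K_2=1$, for a total of 12 RBs. In a segment with $k$ packets, a given packet fails with probability $e_k=1-s((1+\eta)/2)^{k-1}$. Here $e_1<1.6\times10^{-5}$, $e_2<0.358$, $e_3<0.588$ and $e_4<0.735$. Two given packets both fail with probability below $0.216$ if $k=2$, and below $0.318$ if $k=3$. We split according to the generation size and to whether the packet is alone in its second attempt:

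$$
P_o\le e_1^6+G\big(0.216^5e_2+e_2^5e_1\big)+\frac{G^2}{2}\big(2\cdot0.318^5e_3+e_1\big)+\frac{G^3}{6}e_4^5+\frac{G^4}{24}<7.3\times10^{-6}.
$$

The saving in bandwidth is paid for in energy, since every replica is sent at full power.

## VII. Conclusion

We have determined the bandwidth that contention-based GF access needs under A1–A4 and a fixed deadline. The main findings are as follows.

a) The joint retransmission identified in [1] has a cost that no protocol in this model removes. Theorem 1 gives the resulting minimum bandwidth up to a constant factor.

b) Feeding back every RB outcome gains at most a constant factor over ACKs. Under the conditions of Theorem 2, it gains nothing to first order.

c) At fixed load, protocols that repeat the same random transmission are not order-optimal once two attempts are available.

The leading constant remains open outside the conditions of Theorem 2. Our lower bounds do not cover resources preassigned to known UEs, power adaptation, feedback of received power, multi-packet reception, or receivers that combine or cancel replicas across RBs.

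## Appendix A: Derivation of (7) and (8)

Put $x=L/G$ and $b=L/\ell(x)\le L$, so that $\nu=1+G+b$.

For (7), let $k=(2d+6)\nu\ge8(G+b)$. Since $1\le\ell(x)\le\sqrt{e+x}$,

$$
\frac{G+b}{G}\ge\frac{1+x}{\ell(x)}\ge\frac{\sqrt{e+x}}{e}.
$$

Hence $k/(eG)\ge\sqrt{e+x}$. The Chernoff bound gives

$$
\Pr\{Y\ge k\}\le(eG/k)^k\le e^{-k\ell(x)/2}\le\varepsilon^{d+3}.
$$

As $\nu\ge1$, this implies (7).

For (8), suppose first that $G\ge b/8$. Then $\nu\le1+9G$, so $G\ge11$ and $\nu\le10G$. By Chebyshev's inequality, $G/2\le Y\le3G/2$ with probability at least $1/2\ge\sqrt\varepsilon$. On this event, $\nu/20\le Y+1\le2\nu$.

Suppose instead that $G<b/8$. Then $b\ge88$, and $k=\lceil b/8\rceil$ satisfies $G<k\le b/4\le L$ and $\nu/20\le k+1\le2\nu$. Moreover,

$$
\Pr\{Y=k\}\ge e^{-k}(G/k)^k\ge e^{-2k\ell(x)}\ge e^{-L/2}.
$$

## Appendix B: Proof of Lemma 3

Let $F$ be the given set of $m$ packets, and condition on their choices. Let $I$ be the set of RBs that hold exactly one packet of $F$, and let $k_j$ be the number of other packets on RB $j$.

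Occupancy numbers of independently thrown balls are negatively associated [13]. In particular, for nonnegative nondecreasing functions of distinct $k_j$, the expectation of the product is at most the product of the expectations. So all of $F$ fails with conditional probability at most

$$
E\prod_{j\in I}(1-s\eta^{k_j})\le\prod_{j\in I}\big(1-sE[\eta^{k_j}]\big)\le\beta^{|I|}.
$$

Now reveal the choices of $F$ one at a time. Let $H$ count the packets that land on an RB already used by an earlier packet of $F$. Then $|I|\ge m-2H$. Each packet contributes to $H$ with conditional probability at most $m/q$. Therefore

$$
E\big[\beta^{|I|}\big]\le\beta^m\Big(1+\frac{m}{q\beta^2}\Big)^m=\Big(\beta+\frac{m}{q\beta}\Big)^m.\qquad\blacksquare
$$
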